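# Multiplier Stabilization in Multistage Stochastic Network Programs: A Threshold at Three Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract** Prices in energy planning are Lagrange multipliers of multistage programs whose distributions have been replaced by samples. We determine when such prices are reliable, for linear network programs with storage, penalized imbalances, and bounded, stagewise independent random demands, costs and capacities. The answer depends on the largest number $k$ of reservoirs in a connected component of the network. Consider an infinite horizon and any discount factor in $(0,1)$. If $k\le2$, the minimal-norm multiplier computed from $N$ samples per stage estimates its true first-stage counterpart with error $O(N^{-1/2})$, uniformly over all distributions. If $k\ge3$, no estimator is uniformly consistent, and for one periodic distribution with finite support every selection of exact multipliers of the periodic sample approximation is inconsistent. Quadratic dual regularization with parameter $N^{-a}$, $0<a<1/2$, restores consistency and drives the worst-case variance to zero. For $k\ge3$ and $a>1/2$, that variance does not vanish. With $T$ undiscounted stages, the worst-case sample size needed to estimate the expected prices of all stages is at most polynomial in $T$ if $k=1$, exponential if $k=2$, and doubly exponential if $k\ge3$. The lower bounds use random capacities.

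**Keywords** Multiplier stability · Dual regularization · Multistage stochastic programming · Sample complexity · Network flows

**Mathematics Subject Classification** 90C15 · 90C31 · 90C35 · 62C20

## 1 Introduction and Motivation

In hydrothermal planning, the multipliers of the balance equations are used as prices of energy and values of stored water. They are computed from sampled scenarios, so two runs of the same model can announce different prices.

Lage, Sagastizábal and Solodov [1] proposed to reduce this variability by subtracting $\frac\beta2\|\pi\|^2$ from the dual objective. For a fixed linear or quadratic program, they gave conditions under which the regularized multipliers converge, as $\beta\to0$, to a multiplier of minimal norm. On two-stage problems they observed a smaller variance across samples. They left open a theory for that variance, the choice of $\beta$, and the quantitative stability of the dual variables. We study these issues for multistage storage networks, through the following question:

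*For which networks can prices be recovered from samples, and how much regularization makes independent runs agree?*

Our model has bounded, stagewise independent demands, costs and capacities. Imbalances are allowed at unit cost, so every price lies in $[-1,1]$. Let $k$ be the largest number of reservoirs in a connected component. We obtain three results.

- For a discounted infinite horizon, first-stage prices can be estimated uniformly over all distributions if and only if $k\le2$. In that case the minimal-norm multiplier has error $O(N^{-1/2})$. For $k\ge3$, exact sampled multipliers can be inconsistent however they are selected (Theorem 5.1).
- In the same setting with $k\ge3$, the critical size of the regularization is $N^{-1/2}$. For $\beta=N^{-a}$, the worst-case variance vanishes if $a<1/2$ and does not if $a>1/2$ (Theorem 5.2).
- For $T$ undiscounted stages and a fixed network, the worst-case sample size for estimating all expected prices to a small accuracy $\varepsilon$ is $O(T^2)\varepsilon^{-2}$, $2^{\Theta(T)}\varepsilon^{-2}$ or $2^{2^{\Theta(T)}}\varepsilon^{-2}$, according as $k=1$, $k=2$ or $k\ge3$ (Theorem 5.3).

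The lower bounds use random capacities and no random costs. Those that concern arbitrary estimators hold on programs in which the price to be estimated is unique. Choosing well among optimal multipliers therefore cannot remove the difficulty.

Sampling theory for multistage programs has mostly addressed optimal values and decisions; see [2, Chapter 5] and [3,4], and [5] for sharp bounds in inventory control. Multistage multipliers are studied as sensitivities in [6,7]. For static problems, consistency of sampled multipliers is established in [8], while uniform laws of large numbers for subdifferentials can fail [9]. We are not aware of earlier minimax bounds for multistage prices.

Several of our tools are borrowed. The exchange argument in Lemma 3.2 is that of the classical proximity theorems [10–12]. Total unimodularity of stochastic programs is studied in [13,14]. Doubly exponential kernel vectors are known for multistage integer programs with entries of magnitude at least two [15, Theorem 3]. Here comparable growth is produced inside any network with three connected reservoirs, with independent stages and bounded prices, and then placed in a feedback loop. The statistical lower bounds use Le Cam's two-point method [16, Chapter 2].

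Section 2 introduces the model and Section 3 proves the upper bounds. Section 4 constructs a price amplifier, and Section 5 derives the three main theorems.

## 2 A Duality Perspective

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms. A *network* has $m$ vertices, arcs between vertices, and *outlets*, which join a vertex to the outside. Its incidence matrix $B$ has a column $e_v-e_u$ for each arc $(u,v)$ and a column $e_v$ for each outlet at $v$. Some vertices are *reservoirs*, and each reservoir has an outlet. The matrix $S$ has a column $e_i$ for each reservoir $i$. The number $k\ge1$ is the largest number of reservoirs in a connected component, disregarding outlets and orientations.

Fix $\gamma\in(0,1]$ and $T\le\infty$ with $\Gamma:=\sum_{t=1}^T\gamma^{t-1}<\infty$. The decisions are flows $f_t$, storages $x_t$ and imbalances $z_t$, adapted to the data. With $w_t=(f_t,x_t)$ and $x_0=0$, the problem is

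$$
\begin{cases}\min\ \mathbb E\sum_{t=1}^T\gamma^{t-1}\big(\langle q_t,w_t\rangle+|z_t|_1\big)\\ \text{s.t. }\ Bf_t+S(x_{t-1}-x_t)+z_t=h_t,\quad \underline w_t\le w_t\le\overline w_t .\end{cases}\tag{1}
$$

The vectors $\xi_t=(h_t,q_t,\underline w_t,\overline w_t)$ are independent, have entries in $[-1,1]$, and satisfy $\underline w_t\le\overline w_t$. The vector $\xi_1$ is deterministic. Flows and storages are measured from a reference level, so they may be negative. A *law* is any choice of distributions with these properties.

Let $\Pi$ be the set of adapted processes with values in $[-1,1]^m$, with $\|\pi\|^2:=\mathbb E\sum_t\gamma^{t-1}|\pi_t|^2$. Write $\mathbb E_t$ for the expectation given $\xi_1,\dots,\xi_t$, put $\pi_{T+1}=0$ if $T<\infty$, and define

$$
a_t(\pi):=\big(B^\top\pi_t,\ S^\top(\gamma\mathbb E_t\pi_{t+1}-\pi_t)\big).
$$

The Lagrangian and the dual function are

$$
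\mathcal L(w,\pi):=\mathbb E\sum_t\gamma^{t-1}\big(\langle h_t,\pi_t\rangle+\langle q_t-a_t(\pi),w_t\rangle\big),\qquad D(\pi):=\min_{\underline w\le w\le\overline w}\mathcal L(w,\pi).
$$

For $\beta\ge0$, the function $\mathcal L-\frac\beta2\|\pi\|^2$ is continuous and convex-concave on a product of bounded closed convex subsets of Hilbert spaces. It therefore has a saddle point [17, Chapter VI]. Saddle points are characterized by the almost sure conditions

$$
\begin{aligned}
w_t&\in\arg\min\{\langle q_t-a_t(\pi),w\rangle:\ \underline w_t\le w\le\overline w_t\},\\
\pi_t&\in\arg\max\{\langle h_t-Bf_t-S(x_{t-1}-x_t),y\rangle-\tfrac\beta2|y|^2:\ y\in[-1,1]^m\}.
\end{aligned}\tag{2}
$$

The optimal multipliers of (1) are the maximizers of $D$ on $\Pi$. Let $\pi^0$ be the one of minimal norm. For $\beta>0$, let $\pi^\beta$ be the unique maximizer of $D-\frac\beta2\|\cdot\|^2$. This is the estimate of [1], obtained by penalizing the balance equations quadratically.

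Comparing objective values gives $\|\pi^\beta\|\le\|\pi^0\|$ and

$$
0\le D(\pi^0)-D(\pi^\beta)\le\beta m\Gamma/2.\tag{3}
$$

Hence every weak cluster point of $\pi^\beta$ as $\beta\downarrow0$ equals $\pi^0$, and the norm inequality makes the convergence strong. As in [1], the *price signal* is the expected multiplier $s^\beta_t:=\mathbb E\pi^\beta_t$. Its coordinate at vertex $v$ is $s^\beta_{t,v}$.

For $N\ge2$, the *sampled problem* has horizon $L=T$ if $T<\infty$. Otherwise it has horizon $L=\lceil\Gamma\ln N\rceil$, so that $\gamma^L\le1/N$. The distribution of each $\xi_t$ is replaced by the empirical distribution of $N$ independent observations, drawn independently for different stages. We denote its multipliers and signals by $\tilde\pi^\beta$ and $\tilde s^\beta_t$.

A law is *$P$-periodic* if $\xi_{t+P}$ is distributed as $\xi_t$ for $t\ge2$; see [18]. Its *periodic approximation* keeps the infinite horizon, draws $N$ observations from each of the $P$ distributions, and uses them in every period.

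## 3 A Network Flow Perspective

The dual problem and the norm separate over connected components. In the proofs of this section we may therefore assume that the whole network has at most $k$ reservoirs.

Consider (1) on a finite scenario tree with $L$ stages and positive probabilities. Let $\mathcal N_t$ be the set of nodes of stage $t$. For $n\in\mathcal N_t$, put $\omega_n:=\gamma^{t-1}\mathbb P(n)$ and $y_n:=\omega_n\pi_n$. Let $A$ be the matrix whose rows are the linear forms

$$
y_{n,v},\qquad y_{n,v}-y_{n,u},\qquad \sum_{c\text{ child of }n}y_{c,i}-y_{n,i},
$$

for all nodes $n$, vertices $v$, arcs $(u,v)$ and reservoirs $i$. Rows of the last kind are *storage rows*. The matrix $A$ is injective and does not involve the probabilities.

A nonzero vector of $\operatorname{Im}A$ is *elementary* if its support is minimal. Set

$$
\Lambda:=1\ \text{ if }k\le2,\qquad \Lambda:=(2k)^{k^{L+1}/2}\ \text{ if }k\ge3 .
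$$

**Lemma 3.1 (Elementary vectors)** *If $Ay$ is elementary and $(Ay)_j\ne0$ for a storage row $j$, then for all $t$ and $v$,*

$$
\sum_{n\in\mathcal N_t}|y_{n,v}|\le2k^{t-1}\Lambda\,|(Ay)_j| .
$$

*Proof* Let $J$ be the set of rows on which $Ay$ vanishes. By minimality, $\operatorname{Ker}A_J$ is the line spanned by $y$.

Call a node *active* if $y$ is not identically zero on its subtree. Suppose that $n$ has $\ell$ active children. The restrictions of $y$ to their subtrees are linearly independent. They annihilate all rows of $J$ except possibly the storage rows of $n$, of which there are at most $k$. Their span thus meets $\operatorname{Ker}A_J$ in dimension at least $\ell-k$, so $\ell\le k+1$. Equality forces $y$ to lie in that span, and then $n$ is the last common ancestor of the support of $y$. This happens for at most one node. Consequently, stage $t$ has at most $2k^{t-1}$ active nodes.

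It remains to show that $|y_{n,v}|\le\Lambda|(Ay)_j|$.

Let $k\le2$. We claim that $A$ is totally unimodular. By Ghouila-Houri's criterion [19, Theorem 19.3], it suffices to sign any selected set of columns so that all row sums lie in $\{0,\pm1\}$. Give the selected columns of a node $n$ a common sign $\sigma_n$. This settles the first two kinds of rows.

Let $\chi_n\in\{0,1\}^2$ record which reservoir columns of $n$ are selected. Any finite family in $\{0,1\}^2$ can be signed to have its sum in $\{0,\pm1\}^2$: cancel equal vectors in pairs, and give any remaining $(1,0),(0,1),(1,1)$ the signs $+,+,-$. Apply this to $\chi_n$ and the vectors $\chi_c$ of its children, reversing all signs if necessary so that $\chi_n$ receives $-\sigma_n$. Proceeding from the root defines all the signs and proves the claim.

A row basis of $A_J$ together with row $j$ is now a nonsingular totally unimodular matrix. Its inverse has entries in $\{0,\pm1\}$, so $|y_{n,v}|\le|(Ay)_j|$.

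Let $k\ge3$. At each node, partition the vertices with $y_{n,v}\ne0$ into classes connected by arcs whose rows belong to $J$. Then $y$ is constant on each class. Every class contains a reservoir. Otherwise its indicator would span $\operatorname{Ker}A_J$, and all storage rows would vanish at $y$.

There are at most $\sum_{t\le L}2k^{t-1}\le k^L$ active nodes, hence at most $k^{L+1}$ classes. The storage rows in $J$ form a homogeneous system in the class values, with a one-dimensional solution space. Each of its columns has at most $2k$ nonzero entries, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, $y$ can be scaled to an integer vector with entries bounded by $\Lambda$. With this scaling, $|(Ay)_j|\ge1$. □

**Lemma 3.2 (Sensitivity to storage costs)** *Let $\beta>0$. Let $\pi$ be the regularized multiplier on a finite tree, and $\pi'$ the one obtained after subtracting a vector $\delta_n$ from the storage costs at each node. With $\Delta:=\sum_n\omega_n|\delta_n|_1$,*

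$$
\sum_{n\in\mathcal N_t}\omega_n|\pi'_{n,v}-\pi_{n,v}|\le2k^{t-1}\Lambda\Delta,\qquad \beta\|\pi'-\pi\|^2\le2\Delta .\tag{4}
$$

*Proof* The scaled multipliers $y$ and $y'$ are the unique minimizers of $\Psi(A\,\cdot)$ and $\Psi(A\,\cdot+d)$, where $\Psi$ is a separable convex function with extended values. The vector $d$ equals $\omega_n\delta_n$ on the storage rows and zero elsewhere, so $|d|_1=\Delta$.

Every vector in a subspace is a sum of elementary vectors whose nonzero entries agree with it in sign [20]. Decompose $g:=A(y'-y)=\sum_ig^i$ in this way.

Suppose that, for some $i$, we have $g_j(g_j+d_j)>0$ throughout the support of $g^i$. Convexity in each coordinate then gives, for small $\epsilon>0$,

$$
\Psi(Ay+\epsilon g^i)+\Psi(Ay'+d-\epsilon g^i)\le\Psi(Ay)+\Psi(Ay'+d).
$$

This contradicts uniqueness. Hence the support of each $g^i$ contains a row $j(i)$ with $0<|g_{j(i)}|\le|d_{j(i)}|$, necessarily a storage row. Agreement of signs gives $\sum_i|g^i_{j(i)}|\le|d|_1$. Applying Lemma 3.1 to each $g^i$ proves the first inequality.

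Storages are bounded by one, so the two dual objectives differ by at most $\Delta$ on $\Pi$. Adding their strong concavity inequalities at $\pi$ and $\pi'$ proves the second. □

**Theorem 3.1 (Sampling error)** *For every law, every $\beta\ge0$, every $t\le L$ and every vertex $v$,*

$$
\big(\mathbb E|\tilde s^\beta_{t,v}-s^\beta_{t,v}|^2\big)^{1/2}\le\frac{2k^t\Lambda\gamma^{1-t}\Gamma+\sqrt{t-1}}{\sqrt N}.\tag{5}
$$

*If $\beta>0$, then also*

$$
\mathbb E|\tilde s^\beta_{1,v}-s^\beta_{1,v}|^2\le\frac{2k\Gamma}{\beta\sqrt N}.\tag{6}
$$

*Proof* Let $\beta>0$. Represent the sampled problem on the full $N$-ary tree. Keeping repeated observations as separate branches preserves (2), so it does not change $\tilde\pi^\beta$.

Take a saddle point $(w,\pi^\beta)$ of the true problem. The variables $w_t$, $\pi_t^\beta$ and $\mathbb E_t\pi^\beta_{t+1}$ are Borel functions of the history. Evaluate them along the path to a node $n$, obtaining $w_n$, $\pi'_n$ and $\mu_n$. Each path has the true distribution, so (2) holds at all nodes almost surely, with $\mu_n$ as the conditional mean. Thus $\pi'$ is the regularized multiplier of the sampled problem perturbed by

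$$
\delta_n=\gamma S^\top\Big(\mu_n-\frac1N\sum_{c\text{ child of }n}\pi'_c\Big).
$$

Before stage $L$, and given the path to $n$, the vectors $\pi'_c$ are independent with mean $\mu_n$. Each coordinate of $\delta_n$ therefore has root mean square at most $\gamma/\sqrt N$. Stage $L$ contributes nothing to $\Delta$ if $L=T$, and at most $k\gamma^L\le k/N$ otherwise. By Minkowski's inequality,

$$
(\mathbb E\Delta^2)^{1/2}\le k(\Gamma-1)/\sqrt N+k/N\le k\Gamma/\sqrt N .
$$

At the root $\pi'$ equals $s_1^\beta$, so the second inequality in (4) gives (6).

The average of $\pi'_{n,v}$ over $\mathcal N_t$ has mean $s^\beta_{t,v}$. It depends on $(t-1)N$ observations, each of which can change it by at most $2/N$. The bounded-differences form of the Efron–Stein inequality bounds its variance by $(t-1)/N$. Together with (4), this gives (5). The case $\beta=0$ follows by bounded convergence. □

The same argument gives a stability estimate with respect to the probabilities.

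**Proposition 3.1 (Perturbed probabilities)** *Let $T=\infty$. Consider a law with finite supports, and a second law whose supports are contained in those of the first. Suppose that their probability vectors differ by at most $\eta$ in $\ell_1$ norm at each stage. Their signals $s^\beta$ and $\hat s^\beta$ satisfy $\beta|\hat s^\beta_{1,v}-s^\beta_{1,v}|^2\le2k\Gamma\eta$. If $k\le2$, then $|\hat s^\beta_{1,v}-s^\beta_{1,v}|\le4\Gamma\eta$ for all $\beta\ge0$.*

*Proof* Let $\beta>0$ and truncate the tree of the second law at any stage $L$. Restrict both multipliers to it. They solve perturbations of the truncated problem with $\Delta\le k(\Gamma\eta+\gamma^L)$ and $\Delta\le k\gamma^L$, respectively. Apply (4) to each and let $L\to\infty$. Finally let $\beta\downarrow0$. □

## 4 A Price Amplifier with Three Reservoirs

From now on, all examples have $q_t=0$ and $h_t\in\{0,\pm1\}^m$. Each arc, outlet and storage is either *open*, with bounds $[-1,1]$, or *closed*, with bounds $[0,0]$. Elements are closed and demands are zero unless stated otherwise. Then

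$$
D(\pi)=\mathbb E\sum_t\gamma^{t-1}|h_t|_1-R(\pi),
$$

where $R(\pi)$ is the expected discounted sum of the absolute residuals of the equations

$$
\begin{aligned}
\pi_{t,u}&=\pi_{t,v}&&\text{on open arcs},&\qquad \pi_{t,v}&=0&&\text{at open outlets},\\
\pi_{t,i}&=\gamma\mathbb E_t\pi_{t+1,i}&&\text{at open storages},&\qquad \pi_{t,v}&=h_{t,v}&&\text{if }h_{t,v}\ne0 .
\end{aligned}\tag{7}
$$

If (7) has a solution in $\Pi$, its solutions in $\Pi$ are exactly the optimal multipliers.

Let $k\ge3$. Choose three reservoirs in one component, and a spanning tree of that component. Label them $1,2,3$, giving the label $2$ to the one that lies between the other two, if there is one. The tree path from $1$ to $2$ avoids $3$, and the path from $2$ to $3$ avoids $1$. We call these paths *links*. Opening a link equates all prices along it, so only the three reservoir prices need to be followed.

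We use the scenarios below. The vector $\lambda\in\mathbb R^3$ contains the current reservoir prices, and $\mu$ is $\gamma$ times their conditional mean at the next stage.

| Scenario | Open elements and demands | Equations (7) |
|---|---|---|
| tie$_{ij}$ | link $ij$; storages 1, 2, 3 | $\lambda=\mu$, $\lambda_i=\lambda_j$ |
| copy$_j$, $j=1,3$ | link between 2 and $j$; storages 1, 3 | $\lambda=(\mu_1,\mu_j,\mu_3)$ |
| drop$_i$ | outlet $i$; the other two storages | $\lambda_i=0$, $\lambda_j=\mu_j$ for $j\ne i$ |
| free | both links | $\lambda=(\alpha,\alpha,\alpha)$, $\alpha$ arbitrary |
| pass | outlets 1, 2; storage 3 | $\lambda=(0,0,\mu_3)$ |
| source$_\pm$ | outlets 1, 2; $h_3=\pm1$ | $\lambda=(0,0,\pm1)$ |
| null | outlets 1, 2, 3 | $\lambda=0$ |

A *block of order $r\ge0$* consists of the following $P=2r+5$ stages, in chronological order.

1. A stage tie$_{23}$.
2. For $j=r-1,\dots,0$, two stages: first tie$_{12}$, then drop$_1$ with probability $\rho_j$ and copy$_3$ otherwise.
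3. Three stages: copy$_1$, then tie$_{23}$, then drop$_2$ with probability $\rho_*$ and drop$_3$ otherwise.
4. A stage with free, pass and source$_\pm$, having probabilities $p_0$, $p$ and $p_\pm$, and null otherwise.

The *nominal* values are $\rho_j=1/(1+2^j)$ and $\rho_*=p_0=1/2$. The block is *admissible* if each of $\rho_j,1-\rho_j,\rho_*,1-\rho_*,p_0$ is at least $1-1/(2r+4)$ times its nominal value. Define

$$
b_j:=2^{-2^j},\qquad c_j:=\rho_j+b_j(1-\rho_j),\qquad H:=\gamma^{P-1}\frac{\rho_*}{2b_r}\prod_{j<r}c_j .
$$

Note that $b_{j+1}=b_j^2$ and $\max\{\rho_j,b_j\}\le c_j\le1$. At the nominal values,

$$
\gamma^{2r+4}\,2^{2^r-2-r(r+1)/2}\le H\le2^{2^r}.\tag{8}
$$

**Lemma 4.1 (Amplifier)** *Suppose that the program starts with an admissible block of order $r$, followed by a deterministic stage if $p>0$.*

*(i) Every solution of (7) has $\pi_{1,3}=s$, where*

$$
s=H(\gamma p\bar s+p_+-p_-)\tag{9}
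$$

*and $\bar s$ is a convex combination of the values of $\pi_{P+1,3}$.*

*(ii) Prescribe a constant value $\bar s\in[-1,1]$ for $\pi_{P+1,3}$. If (9) gives $|s|\le\gamma^{P-1}/24$, the equations of the block have a solution with values in $[-1,1]$.*

*(iii) Suppose that the program starts with consecutive admissible blocks of orders $r_1,\dots,r_\ell$, the last with $p=0$. Let $s^*$ be obtained by composing their maps (9). For an absolute constant $C$ and every $\pi\in\Pi$,*

$$
|\pi_{1,3}-s^*|\le\frac{C\,R(\pi)}{b_{r_1}\cdots b_{r_\ell}} .
$$

*Proof* Multiply the prices of stage $t$ by $\gamma^{t-1}$, which removes $\gamma$ from the storage equations. For $j=r,\dots,0$, call stage $2(r-j)+2$ *level $j$*. These stages are deterministic and have link 12 open, so their prices satisfy $\lambda_1=\lambda_2$. Put

$$
\phi_j(\lambda):=\lambda_3-(1-b_j)\lambda_1 .
$$

(i) The first stage forces the price at level $r$ to be $(s,s,s)$, where $s=\pi_{1,3}$. Thus $\phi_r=b_rs$ there.

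At a node of level $j+1$, let $\mu$ and $\mu'$ be the prices at level $j$ after copy$_3$ and drop$_1$, respectively. By the table, the price at the node equals

$$
\nu:=(1-\rho_j)(\mu_1,\mu_3,\mu_3)+\rho_j(0,\mu_1',\mu_3').
$$

Comparing coefficients gives the algebraic identity

$$
\phi_{j+1}(\nu)+(1-b_j)(\nu_1-\nu_2)=b_j(1-\rho_j)\phi_j(\mu)+\rho_j\phi_j(\mu').\tag{10}
$$

The tie gives $\nu_1=\nu_2$. So $\phi_{j+1}$ is $c_j$ times a convex combination of values of $\phi_j$.

At level $0$, let $\mu$ and $\mu'$ be the conditional means of the last-stage prices after drop$_3$ and drop$_2$. Both have equal first and second coordinates. The price at level $0$ is $(\nu_1,\nu_1,\nu_3)$, where now

$$
\nu:=(1-\rho_*)(\mu_1,\mu_1,0)+\rho_*(\mu_1',0,\mu_3').
$$

This vector satisfies the identity

$$
\phi_0(\nu)+\tfrac12(\nu_2-\nu_3)=\tfrac12\rho_*(\mu_3'-\mu_1').\tag{11}
$$

The tie gives $\nu_2=\nu_3$. Moreover, $\mu_3'-\mu_1'=\gamma^{P-1}(\gamma ps'+p_+-p_-)$, where $s'$ is the unscaled value of $\pi_{P+1,3}$ after pass. Combining these relations proves (9).

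(ii) Put $\varphi_r=b_rs$ and $\varphi_j=\varphi_{j+1}/c_j$. Since $c_j\ge b_j$, we have $|\varphi_j|\le b_j|s|$. At level $j$ we use prices of the form $(\lambda_1,\lambda_1,(1-b_j)\lambda_1+\varphi_j)$, starting with $\lambda_1=s$ at level $r$. From level $j+1$ to level $j$, set

$$
\mu_1=\frac{\lambda_1}{1-\rho_j},\qquad \mu_1'=\frac{b_j\lambda_1-(1-\rho_j)\varphi_j}{\rho_j}.
$$

Then $\nu_1=\nu_2=\lambda_1$, and (10) gives $\nu=\lambda$. After level $0$, set

$$
\mu_1=\frac{\lambda_1/2+\varphi_0}{1-\rho_*},\qquad \mu_1'=\frac{\lambda_1/2-\varphi_0}{\rho_*},
$$

and take $\alpha=\mu_1/p_0$ and $\alpha=\mu_1'/p_0$ in the corresponding free scenarios. By (9), $\nu=(\lambda_1,\lambda_3,\lambda_3)$. All equations of the block now hold.

Passing to level $j$ multiplies a bound $M\ge|s|$ on $|\lambda_1|$ by at most $\max\{1/(1-\rho_j),\,2b_j/\rho_j\}$. At the nominal values this factor is $1+2^{-j}$, and $\prod_{j\ge0}(1+2^{-j})<5$. The last two divisions then give $|\alpha|\le12|s|$. Admissible values cost a further factor of at most $(1-1/(2r+4))^{-(r+2)}\le2$.

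The unscaled free prices therefore lie in $[-1,1]$. Every other price in the block is $0$, $\pm1$, or $\gamma$ times an average of prices of the next stage. Backward induction proves (ii).

(iii) Identities (10) and (11) hold for arbitrary vectors. For a general $\pi\in\Pi$, each relation deduced in (i) thus holds with an error. This error is at most an absolute constant times the conditional expected absolute residuals of the current stage and at most three following stages.

The weights $b_j(1-\rho_j)$, $\rho_j$ and $\rho_*/2$ do not exceed the probabilities of their branches. Iteration therefore gives

$$
\Big|b_r\pi_{1,3}-b_rH(p_+-p_-)-\sum_{n\in\mathcal N_{P+1}}\kappa_n\pi_{n,3}\Big|\le C\,R_1(\pi).
$$

Here $R_1$ is the part of $R$ belonging to the first block, $0\le\kappa_n\le\omega_n$, and $\sum_n\kappa_n=b_rH\gamma p$. Divide by $b_r$, apply the same estimate conditionally at each node $n$, and use induction on the number of blocks. □

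By stagewise independence, the lemma applies to every later block as well, conditionally on the past.

## 5 Application to Sampled Multistage Programs

We first recall the two-point bound. Suppose that two laws differ in one sampled distribution only. In it, two scenarios have probabilities $(\bar p+\theta,\bar p-\theta)$ under one law and $(\bar p-\theta,\bar p+\theta)$ under the other, with $0<\theta\le\bar p/2$. The relative entropy per observation is

$$
2\theta\ln\frac{\bar p+\theta}{\bar p-\theta}\le\frac{8\theta^2}{\bar p}.
$$

By Pinsker's inequality, samples of size $N$ have total variation distance at most $2\theta\sqrt{N/\bar p}$. If a target equals $\tau$ under one law and $-\tau$ under the other, then under one of them any estimator has mean absolute error at least

$$
\tau\big(1-2\theta\sqrt{N/\bar p}\,\big).\tag{12}
$$

### 5.1 Infinite Horizon

**Theorem 5.1 (Threshold at three reservoirs)** *Let $T=\infty$ and $\gamma\in(0,1)$.*

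*(i) Let $k\le2$. For every law, every $\beta\ge0$ and every vertex $v$,*

$$
\mathbb E|\tilde s^\beta_{1,v}-s^\beta_{1,v}|^2\le\frac{16}{(1-\gamma)^2N}.
$$

*For a periodic law with finite supports, the first-stage signal of the periodic approximation converges almost surely to $s_1^\beta$.*

*(ii) Let $k\ge3$. There are a reservoir $v$, and numbers $\tau>0$ and $P$ depending only on $\gamma$, with the following properties.*

*(a) Consider the $P$-periodic laws with finite supports for which all optimal multipliers have the same $\pi_{1,v}$. For every $N$, any estimator of this price from $N$ observations of each of the $P$ distributions has worst-case mean absolute error at least $\tau$.*

*(b) There are a $P$-periodic law with finite supports and $c>0$ such that the following holds for all large $N$. With probability at least $c$, all optimal multipliers of the periodic approximation have $\pi_{1,v}\ge\tau/2$. With probability at least $c$, they all have $\pi_{1,v}\le-\tau/2$.*

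*Proof* Part (i) follows from (5), Proposition 3.1 and the strong law of large numbers.

For (ii), use (8) to choose an order $r_0$ whose nominal gain satisfies $\gamma H\ge8$. Put $P=2r_0+5$, $\tau=\gamma^{P-1}/24$ and $v=3$. Repeat an admissible block of this order forever, and write

$$
G:=\gamma pH,\qquad\Theta:=H(p_+-p_-).
$$

Suppose that

$$
G<1\quad\text{and}\quad s^*:=\frac{\Theta}{1-G}\in[-\tau,\tau].\tag{13}
$$

Lemma 4.1(ii), with $\bar s=s^*$ in every block, gives a solution of (7) in $\Pi$. For any such solution, let $M$ be the supremum of $|\pi_{n,3}-s^*|$ over the nodes at which a block starts. Then $M<\infty$, and $M\le GM$ by (9). Hence all optimal multipliers have $\pi_{1,3}=s^*$.

(a) Use the nominal values, and take $p=G/(\gamma H)\le1/8$ with $0<G<1$. Let $\theta=\tau(1-G)/(2H)$. The two laws with $p_\pm=1/8\pm\theta$ and $p_\pm=1/8\mp\theta$ have the prices $\tau$ and $-\tau$. Apply (12) and let $G\uparrow1$.

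(b) Use the nominal values, $p=1/(\gamma H)$ and $p_\pm=1/8$, so that $G=1$ and $\Theta=0$. The periodic approximation repeats the same block with empirical probabilities, which we mark by hats. It is admissible with probability tending to one.

By the central limit theorem and the delta method, $\sqrt N(1-\hat G,\hat\Theta)$ converges in distribution to a centered Gaussian vector $(Z_1,Z_2)$. This vector is nondegenerate, because $(\hat p,\hat p_+-\hat p_-)$ has nondegenerate fluctuations and is independent of $\hat H$. The two events

$$
\{Z_1>0,\ \tau/2<\pm Z_2/Z_1<\tau\}
$$

therefore have positive probability. Applying (13) to the empirical probabilities completes the proof. □

In (b), two independent runs differ by at least $\tau$ with probability at least $2c^2$, for all large samples. This holds for the minimal-norm multiplier and for every other selection.

### 5.2 The Choice of the Regularization Parameter

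For a fixed network and discount factor, measure the disagreement between runs by

$$
\mathcal V_N(\beta):=\sup\operatorname{Var}\big[\tilde s^\beta_{1,v}\big],
$$

the supremum being over all laws and vertices. For $k\le2$, Theorem 5.1 gives $\mathcal V_N(\beta)\le16\Gamma^2/N$ for every $\beta\ge0$.

**Theorem 5.2 (Critical regularization)** *Let $T=\infty$ and $\gamma\in(0,1)$.*

*(i) If $\beta_N\sqrt N\to\infty$, then $\mathcal V_N(\beta_N)\to0$. If also $\beta_N\to0$, then $\tilde s_1^{\beta_N}\to s_1^0$ in mean square for every law. The same convergence holds for the periodic approximation of a periodic law with finite supports.*

*(ii) If $k\ge3$ and $0\le\beta_N\le N^{-a}$ for some $a>1/2$, then $\limsup_N\mathcal V_N(\beta_N)>0$.*

*Proof* Part (i) follows from (6) and $s_1^\beta\to s_1^0$. For the periodic approximation, use Proposition 3.1 with $\mathbb E\eta=O(N^{-1/2})$.

For (ii), keep $r_0$ and $\tau$ from the preceding proof. For large $r$, let $\ell=\lceil(2r+4)\log_2(1/\gamma)\rceil+1$. Build a law from:

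- $\ell$ nominal blocks of order $r_0$, with $p_\pm=0$ and $\gamma pH=2$;
- one nominal block of order $r$, with $p=0$ and $p_\pm=1/4$;
- closed stages thereafter.

Let $K$ be $2^\ell$ times the gain of the last block, and take $N=\lceil K^2\rceil$. By (8), $\log_2N=2^{r+1}+O(r^2)$. The blocks occupy $O(r)$ stages, so they fit in the sampled horizon.

The blocks involve $O(r)$ positive probabilities, each at least a constant times $2^{-r}$. By Chebyshev's inequality, with probability tending to one all their empirical versions have relative error at most $N^{-1/4}$. On that event the sampled blocks are admissible and $\hat K/K=1+o(1)$. Composing their maps (9) gives

$$
s^*=\hat K(\hat p_+-\hat p_-),
$$

which converges in distribution to a centered normal variable of variance $1/2$.

Suppose in addition that $|s^*|\le\tau$. The values $s$ of the first $\ell$ blocks are then at most $\tau$ in magnitude. That of the last block is at most $2^{1-\ell}\tau\le\gamma^{2r+4}/24$. By Lemma 4.1(ii), the sampled system (7) is solvable in $\Pi$, so (3) gives $R(\tilde\pi^{\beta_N})\le\beta_Nm\Gamma/2$. Lemma 4.1(iii) now yields

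$$
|\tilde s^{\beta_N}_{1,3}-s^*|\le2^{2^r+O(r)}\beta_N\le N^{1/2-a+o(1)}\to0 .
$$

Thus the probabilities of $\tilde s^{\beta_N}_{1,3}\ge\tau/2$ and of $\tilde s^{\beta_N}_{1,3}\le-\tau/2$ stay bounded away from zero as $r\to\infty$. So does the variance. □

### 5.3 Finite Horizon

Let $\gamma=1$ and $T<\infty$. For a fixed network, define $N_*(\varepsilon,T)$ as the least $N$ for which some estimator, given $N$ observations per stage, estimates each coordinate $s^0_{t,v}$ with mean absolute error at most $\varepsilon$ under every law.

**Theorem 5.3 (Sample complexity of price signals)** *Let $T\ge5$, $0<\varepsilon\le1/72$ and $r=\lfloor(T-5)/2\rfloor$. Then*

$$
\begin{aligned}
\tfrac1{144}&\le\varepsilon^2N_*(\varepsilon,T)\le10T^2&&\text{if }k=1,\\
\tfrac1{144}\,2^{T-4}&\le\varepsilon^2N_*(\varepsilon,T)\le10T^24^T&&\text{if }k=2,\\
\tfrac1{144}\,2^{2^{r+1}-(r+2)^2}&\le\varepsilon^2N_*(\varepsilon,T)\le10T^2k^{2T}(2k)^{k^{T+1}}&&\text{if }k\ge3 .
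\end{aligned}
$$

*The minimal-norm signal $\tilde s^0$ achieves the upper bounds. If only first-stage prices are required, $\lceil16T^2/\varepsilon^2\rceil$ observations suffice for $k\le2$, while the lower bound for $k\ge3$ is unchanged.*

*Proof* The right-hand side of (5) is at most $3Tk^t\Lambda/\sqrt N$. It is at most $4T/\sqrt N$ when $t=1$ and $k\le2$. This proves the upper bounds.

For each lower bound we give a program with two scenarios of probabilities $1/4\pm\theta$. In it, one signal coordinate is uniquely determined and equals $2H\theta$ or its negative, where $H\ge1/2$, provided that $2H|\theta|\le1/24$. Choose $2H\theta=3\varepsilon$ and compare $\theta$ with $-\theta$. By (12), the error is at least $3\varepsilon/2$ whenever

$$
N\le\frac1{64\theta^2}=\frac{H^2}{144\varepsilon^2}.
$$

Unused final stages are closed.

For $k=1$, open one storage at stage 1. At stage 2, its reservoir has demand $\pm1$ with probabilities $1/4\pm\theta$, and an open outlet otherwise. By (7), the first-stage price is $2\theta$. Thus $H=1$.

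For $k\ge3$, use a nominal block of order $r$ with $p=0$ and $p_\pm=1/4\pm\theta$. Lemma 4.1 gives the first-stage price $2H\theta$. We have $H\ge1/2$ because $c_j\ge b_j$, and (8) gives $H^2\ge2^{2^{r+1}-(r+2)^2}$.

For $k=2$, take two connected reservoirs and a path between them. At stage 1, open outlet 1 and storage 1, which forces $\mathbb E\pi_{2,1}=0$. At stage 2, with probabilities $1/4\pm\theta$, put demand $\pm1$ at reservoir 1 and open outlet 2 and storage 2. With probability $1/2$, open only storage 1.

Let $\ell=\lfloor(T-3)/2\rfloor$. At stages $3,5,\dots,2\ell+3$, open the path, and open both storages except at the last of these stages. At each even stage in between, open one reservoir's outlet and the other's storage, choosing the two roles with equal probabilities.

By (7), the common price at stage 3 is $-4\theta$ after the third scenario of stage 2, and zero after the other two. If the common price at an odd stage is $\alpha$, the two following price vectors must be $(2\alpha,0)$ and $(0,2\alpha)$. The next common price is then $2\alpha$. All these prices lie in $[-1,1]$, and the signal at stage $2\ell+3$ is $-2^{\ell+1}\theta$. Hence $H=2^\ell$ and $H^2\ge2^{T-4}$. □

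For example, with three connected reservoirs and $24$ stages, guaranteeing mean error $1/72$ for a first-stage price requires more than $2^{900}$ observations per stage.

## Conclusions

For the discounted network programs (1), the role of multiplier stabilization changes at three connected reservoirs. Below that threshold, the minimal-norm selection of [1] already gives first-stage prices with variance $O(1/N)$. From the threshold on, no selection of exact multipliers is reliable for all laws. A vanishing parameter $\beta\gg N^{-1/2}$ then gives consistent and reproducible first-stage prices, and the exponent $1/2$ cannot be increased if runs are to agree uniformly over laws. The regularized multiplier is nearly dual optimal by (3), although no estimator approaches the exact price uniformly.

These are worst-case statements, and the examples use random capacities, including storage capacities. We do not know whether random demands alone produce the same threshold. The constants in the exponents of Theorem 5.3 and the behavior at $\beta=N^{-1/2}$ also remain open.
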